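# The Exact Price of Finding the Best Nonlinear Model in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting a structured linear score under a general, possibly nonconvex loss, with no model for the labels and fewer samples than dimensions. We determine exactly which guarantees $\lambda\cdot\mathrm{OPT}+b$ are efficiently attainable. The answer is a one-dimensional condition on the loss. When it holds, a projection-based algorithm attains the guarantee with a sample size proportional to the squared Gaussian width. When it fails, every algorithm that accesses the constraint by projections needs either a sample size proportional to the dimension or exponentially many projections. Matching lower bounds for explicit constraints follow from a planted clique conjecture and, for proper algorithms, from $\mathrm P\ne\mathrm{NP}$. For least squares through a link with slopes in $[\alpha,\beta]$, the worst-case optimal factor is $(\alpha+\beta)^2/(4\alpha\beta)$, and projected gradient descent approaches it at a linear rate. For one-bit sensing with Gaussian design and arbitrary labels, the optimal factor is $2.09\ldots$.

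## I. Introduction

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. copies of $(x,y)$ with $x\in\mathbb R^p$, and let a convex set $\mathcal K$ encode structure such as sparsity. We wish to minimize
$$\mathcal L(\theta,\mu)=\mathbb E\,\ell_y(\langle\theta,x\rangle+\mu),\qquad\theta\in\mathcal K,$$
in the regime $n\ll p$, assuming nothing about how $y$ depends on $x$.

For the quadratic loss, Sattar and Oymak [1] show that projected gradient descent (PGD) finds the population minimizer once $n$ exceeds a squared width. They close by asking for an extension to general losses. They single out $\ell_y(t)=(y-\phi(t))^2$ with $\phi'\ge\alpha>0$, where they expect much of the linear theory to survive.

For Lipschitz losses, exact risk minimization still succeeds at that sample size, so the obstacle is computational. We ask for which $(\lambda,b)$ an efficient algorithm can return a predictor $h$ with
$$\mathbb E\,\mathcal L(h)\le\lambda\cdot\mathrm{OPT}+b+\varepsilon .\tag{1}$$
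We answer this for a general class of losses. In particular, the factor $\lambda=1$ of the linear theory is out of reach for every non-affine strongly increasing link.

### A. Relation to Prior Work

Nonlinear compressed sensing usually estimates a direction by a convex program [3], [4]. Agnostic learning instead compares the loss with OPT. For slopes in $[\alpha,\beta]$, constant factors appear in [5], [6], and the matching loss gives $\beta/\alpha$ [7]. For sparse halfspaces, [8], [9] give $O(\mathrm{OPT})$ with an unspecified constant. Recent work covers monotone links under Gaussian design [10] and affine halfspaces under log-concave design [11], [12]. Approximation schemes exist for Gaussian or spherical data [13], [14], but use at least $p$ samples. Known hardness results exclude the factor one [15], or all constant factors for links such as ReLU under unrestricted designs [16]. We know of no earlier matching upper and lower constants for either of our two examples.

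The closest work is [17], which characterizes the statistical query complexity of Gaussian multi-index models by conditional moments, up to an error proportional to the noise level. Our Gaussian algorithm adapts its iterative subspace method to constraints. The Gaussian case of Definition II.2 corresponds to generative exponent at least two [18]. Optimality of the hinge loss among convex surrogates is shown in [19]. The form of our result, in which a relaxation gap equals a hardness threshold, follows Raghavendra [20].

The lower bounds use the hidden-direction distributions of [21], the Gaussian decomposition of [22], the rejection kernels and blockwise rotations of [23], and the use of Label Cover constraints as linear equations, as in [24].

### B. Contributions

- **Exact characterization:** We identify the attainable pairs $(\lambda,b)$, both for general designs and for the Gaussian design.
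- **Three lower bounds:** One is unconditional and applies to projection algorithms. One applies to all polynomial-time algorithms under an $\ell_1$ constraint. One applies to proper algorithms with unlimited data.
- **Sharp constants:** We compute the optimal factor for every strongly increasing link and for one-bit sensing.

### C. Paper Organization

Section II sets up the problem. Section III states the general results, and Section IV evaluates them in two examples. Section V contains the proofs, Section VI concludes, and the Appendix proves the supporting lemmas.

## II. Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathcal B^p$ for the unit ball, $\mathcal P_{\mathcal K}$ for the projection, and $\Phi$ for the standard normal distribution function. The constants $c,C$ may depend on the fixed parameters of a statement, but never on $p$, $n$ or $\mathcal K$. Algorithms use real arithmetic and can evaluate the fixed univariate functions involved.

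Except in Theorem IV.1, the label set $\mathcal Y$ is finite. Each $\ell_y$ is upper semicontinuous, has finitely many discontinuities, and satisfies $0\le\ell_y(t)\le C_\ell(1+t^2)$. For any predictor $h$, let $\mathcal L(h)=\mathbb E\ell_y(h(x))$. The set $\mathcal K\subset B\mathcal B^p$ is closed and convex, and
$$\mathrm{OPT}=\inf\{\mathcal L(\theta,\mu):\theta\in\mathcal K,\ |\mu|\le B\}.$$
If $\ell$ is discontinuous, we also require $\|\theta\|\ge1/B$ in this infimum, as is customary in one-bit sensing. The tangent ball $\mathcal C$ at $\theta^\star$ is the closed cone generated by $\mathcal K-\theta^\star$, intersected with $\mathcal B^p$.

**Definition II.1 (Widths).** With $g\sim\mathcal N(0,I)$ and independent signs $\epsilon_i$, let
$$\omega(S)=\mathbb E\sup_{u\in S}|\langle u,g\rangle|,\qquad r_n(S)=\Big\|\sup_{u\in S}\Big|\Big\langle u,\tfrac1{\sqrt n}\textstyle\sum_i\epsilon_ix_i\Big\rangle\Big|\Big\|_{L_4}.$$

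For subgaussian designs, $r_n(S)\lesssim\omega(S)$ [25]. For subexponential designs and $S\subset\mathcal B^p$, we have $r_n(S)\lesssim1+\omega_n(S)$, where $\omega_n$ is the perturbed width used in [1]; see [2, Lemma D.7].

**Definition II.2 (Balanced pair).** A random pair $(Y,T)\in\mathcal Y\times\mathbb R$ is *balanced* if $\mathbb E[T\mid Y]=\mathbb ET$. It is *finite* if $T$ takes finitely many values, and *Gaussian* if $T$ is normal. We write $\pi$ for the law of $Y$, and
$$H(\pi)=\inf_{a\in\mathbb R}\sum_y\pi_y\ell_y(a)$$
for the loss of the best constant prediction.

**Definition II.3 (Admissibility).** A pair $\lambda\ge1$, $b\ge0$ is *admissible* if
$$H(\pi)\le\lambda\,\mathbb E\ell_Y(T)+b\tag{2}$$
for all finite balanced pairs. It is *Gaussian-admissible* if (2) holds for all Gaussian balanced pairs.

The convex envelope of $\ell_y$ is
$$\bar\ell_y(t)=\inf\{\mathbb E\ell_y(T):\mathbb ET=t,\ T\text{ finitely valued}\}.$$
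Hence $(\lambda,b)$ is admissible exactly when
$$H(\pi)\le\lambda\sum_y\pi_y\bar\ell_y(t)+b\quad\text{for all }\pi\text{ and }t.\tag{3}$$

**Technical approach:** Projections can locate a structured direction whose conditional mean depends on the label. Once no such direction remains, the label and the optimal score form a balanced pair, and (2) bounds the loss. Conversely, we plant a balanced pair along a hidden direction and show that a small multiple of $p$ samples does not suffice to aim a projection at it.

## III. Main Results

**Theorem III.1 (Achievability).** Fix $\ell,B,\lambda,b$ and $\varepsilon>0$.

(a) Let $(\lambda,b)$ be admissible, $\mathbb Exx^T\preceq BI$, and $n\ge C(1+r_n(\mathcal K)^2)$. Then $Cp$ projected subgradient steps on a convex loss, followed by a univariate rounding step with $C$ further samples, achieve (1).

(b) Let $(\lambda,b)$ be Gaussian-admissible and $x\sim\mathcal N(0,I)$. Then a polynomial-time algorithm with $C(1+\omega(\mathcal K)^2)$ samples and $C$ projections achieves (1).

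### A. Optimality among Projection Algorithms

A *projection algorithm* learns about $\mathcal K$ only by calling $\mathcal P_{\mathcal K}$. It may be randomized, use unlimited computation, and output any predictor. We count the calls made during training and during one prediction.

**Theorem III.2 (Unconditional lower bound).** Fix $\varepsilon>0$ and a finite or Gaussian balanced pair with nonconstant $T$. There are $B,c,C>0$ with the following property. Let $C\le W\le\sqrt p/2$. For every projection algorithm with $n\le cp$ samples and at most $e^{cW^2}$ calls, there is an instance on which
$$\mathrm{OPT}\le\mathcal L(\theta^\star,\mu^\star)\le\mathbb E\ell_Y(T)+\varepsilon,\qquad \mathbb E\mathcal L(h)\ge H(\pi)-\varepsilon .$$
Here $\omega(\mathcal K),\omega(\mathcal C)\le CW$, and the design is isotropic with subgaussian norm at most $C$. If the pair is Gaussian, the design is exactly $\mathcal N(0,I)$.

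A pair violating (2) has nonconstant $T$, so both conditions in Theorem III.1 are necessary. For $W=\log p$, admissible guarantees cost $O(\log^2p)$ samples. Any other guarantee costs $\Omega(p)$ samples or superpolynomially many projections.

### B. Optimality for Explicit Constraints

The next result assumes the $k$-BPC conjecture of Brennan and Bresler [23], in the following form.

**Hypothesis (Bipartite planted clique).** Consider an $rd\times p$ matrix of fair bits whose rows form $r$ known blocks of size $d$. Under the alternative, one uniform row from each block and $k$ random columns are selected, and their common entries are set to one. If $rd$ and $p$ are polynomially related, $r=o(d)$ and $k=o(\sqrt p)$, then no polynomial-time test has advantage bounded away from zero.

**Theorem III.3 (Sparse models).** Assume the hypothesis. Let $(\lambda,b)$ be inadmissible, $0<\delta<1/2$, $k=\lceil p^{1/2-\delta/8}\rceil$, and
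$$\mathcal K=\{\theta:\|\theta\|_1\le\sqrt k,\ \|\theta\|\le1\}.$$
There are $\varepsilon,B,C>0$ such that no polynomial-time algorithm with $n\le p^{1-\delta}$ achieves (1) for all centered designs with subgaussian norm at most $C$ and covariance between $I$ and $CI$.

Here $\omega(\mathcal K)^2\lesssim k\log p$, so admissible guarantees need only $o(\sqrt p)$ samples.

**Theorem III.4 (Proper algorithms).** Let $\ell$ be continuous and $(\lambda,b)$ inadmissible. For some $\varepsilon,B>0$, the following task is NP-hard. Given a finite weighted dataset and a polytope $\mathcal K$ of any radius, described by linear inequalities, find $(\theta,\mu)\in\mathcal K\times[-B,B]$ with loss at most $\lambda\,\mathrm{OPT}+b+\varepsilon$.

## IV. Two Examples

### A. Strongly Increasing Links

Let $y$ be real and $\ell_y(t)=(y-\phi(t))^2$, where all difference quotients of $\phi$ lie in $[\alpha,\beta]$ and $\alpha>0$. Put $\kappa=\beta/\alpha$ and
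$$R_\phi=\sup_{y\ne\phi(t)}\ell_y(t)/\bar\ell_y(t).$$
For $0<\gamma<1$, define the surrogate
$$\psi_y(t)=(1-\gamma)\min_s\Big\{\bar\ell_y(s)+\frac{\beta^2}{\gamma}(t-s)^2\Big\}+\gamma\alpha^2(t-\phi^{-1}(y))^2 .$$
Write $\vartheta=(\theta,\mu)$ and $\tilde x=(x,1)$. Using a fresh batch of size $n\ge3$ at each step, run
$$\vartheta_{\tau+1}=\mathcal P_{\mathcal K\times\mathbb R}\Big(\vartheta_\tau-\frac{\gamma}{2\beta^2n}\sum_{i=1}^n\psi'_{y_i}(\langle\vartheta_\tau,\tilde x_i\rangle)\tilde x_i\Big).$$
Let $\bar\vartheta_\tau$ be the average of $\vartheta_1,\dots,\vartheta_\tau$ with weights proportional to $q^{-j}$, where $q=1-\gamma^2/(4\kappa^2)$.

**Theorem IV.1.**

(a) We have $1\le R_\phi\le(\alpha+\beta)^2/(4\alpha\beta)$. The left equality holds exactly for affine $\phi$. The right equality holds for the leaky ReLU $\max(\alpha t,\beta t)$.

(b) Let $x$ be isotropic and subexponential. Let $\vartheta^\star\in\mathcal K\times\mathbb R$ have residual $y-\phi(\langle\vartheta^\star,\tilde x\rangle)$ of subexponential norm at most $\sigma$. If
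$$\delta_n:=(1+r_n(\mathcal C))\frac{\log n}{\sqrt n}\le\frac{c\gamma^2}{\kappa^2},$$
then
$$\mathbb E\mathcal L(\bar\vartheta_\tau)\le\frac{R_\phi+\gamma}{1-\gamma}\Big[\mathcal L(\vartheta^\star)+\frac{\beta^2}\gamma q^\tau\|\vartheta_0-\vartheta^\star\|^2+\frac{C\kappa^4}{\gamma^3}\sigma^2\delta_n^2\Big].$$
Here $c,C$ depend only on the subexponential norm of $x$.

(c) For every $1\le\lambda<R_\phi$, the pair $(\lambda,0)$ is inadmissible for some set of two labels. Hence Theorems III.2–III.4 exclude the factor $\lambda$.

Thus the linear convergence and the statistical error term of [1] extend to these links. The price is the factor $R_\phi$, which cannot be lowered.

### B. One-Bit Sensing

Let $\ell_y(t)=\mathbf 1\{yt\le0\}$ for $y=\pm1$, and put
$$\rho_\star=2\Phi(-\sqrt{2\ln2})=0.239\ldots$$

**Theorem IV.2.** The pair $(\lambda,0)$ is Gaussian-admissible if and only if $\lambda\ge1/(2\rho_\star)=2.09\ldots$. Moreover, some Gaussian balanced pair has $\mathbb E\ell_Y(T)=\rho_\star$ and $H(\pi)=1/2$.

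So $\rho_\star$ is the breakdown point of projection algorithms. Below this noise level, Theorem III.1(b) beats random guessing. At any level above it, Theorem III.2 gives instances with error arbitrarily close to $1/2$. The same number is the threshold for $\ell_1$ decoding in [26].

## V. Proofs of Main Theorems

We use symmetrization, contraction, and standard norm bounds for random matrices [25].

### A. Proof of Theorem III.1(a)

**Lemma V.1 (Rounding).** Given a partition of $\mathbb R^p$ into $J$ cells with conditional label laws $\pi_A$, one can use $C(J,\varepsilon)$ fresh samples to find $h$ with
$$\mathbb E\mathcal L(h)\le\sum_A\mathbb P(A)H(\pi_A)+\varepsilon.$$

Choose $D$ so that every feasible score lies in $[-D,D]$ with probability at least $1-\varepsilon$. Let $G\ge1$ bound the slopes of all $\bar\ell_y$ on this interval, and put
$$\tilde\ell_y(t)=\inf_s\{\bar\ell_y(s)+G|t-s|\}.$$
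This function is convex and $G$-Lipschitz. It satisfies $0\le\tilde\ell_y\le\ell_y$ and equals $\bar\ell_y$ on $[-D,D]$.

Minimize its empirical mean over $\mathcal K\times[-B,B]$. The subgradients have norm at most $Gn^{-1}\sum_i\|(x_i,1)\|$, whose mean is $O(\sqrt p)$. Thus $Cp$ steps give expected optimization error at most $\varepsilon$. The expected uniform deviation between empirical and population loss is at most $C(1+r_n(\mathcal K))/\sqrt n$. The resulting score $\hat t(x)$ therefore satisfies $\mathbb E\tilde\ell_y(\hat t(x))\le\mathrm{OPT}+2\varepsilon$.

Partition by the value of $\hat t$, using intervals of length at most $\varepsilon/G$ in $[-D,D]$ and one outer cell. On an inner cell $A$, (3) gives
$$H(\pi_A)\le\lambda\,\mathbb E[\tilde\ell_y(\hat t)\mid A]+\lambda\varepsilon+b.$$
The outer cell contributes at most $C_\ell\varepsilon$. Apply Lemma V.1 and rescale $\varepsilon$. ∎

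### B. Proof of Theorem III.1(b)

*1) The algorithm.* Fix a small $\eta>0$. Choose an odd, finitely valued function $Q$ with $|Q(t)|\le|t|$ and $\|Q(g)-g\|_{L_2}\le\eta/(4B)$ for standard normal $g$.

Maintain orthonormal vectors $u_1,\dots,u_j$, starting with none. Let $\Pi$ project onto their orthogonal complement, and let $A=(Q(\langle u_i,x\rangle))_{i\le j}$ be the current cell. Put
$$D(\theta)=\max_\chi\mathbb E[\chi(A,y)\langle\theta,\Pi x\rangle],$$
where $\chi$ ranges over the finitely many sign functions of $(A,y)$.

On a fresh batch, maximize the empirical version of $D$ over $\mathcal K$ to accuracy $\eta/2$. One projection per $\chi$ suffices, since $\mathcal P_{\mathcal K}(Ma)$ maximizes $\langle a,\theta\rangle-\|\theta\|^2/(2M)$. If the value found is at most $\eta$, stop and apply Lemma V.1. Otherwise append $u=\Pi\hat\theta/\|\Pi\hat\theta\|$, where $\hat\theta$ is the point found.

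For fixed $\chi$, the symmetrized vectors $\epsilon_i\chi_ix_i$ are standard Gaussian. The expected uniform error on a batch of size $n'$ is therefore at most $2\omega(\mathcal K)/\sqrt{n'}$. We cap the number of rounds at $\lceil16B^2|\mathcal Y|/\eta^2\rceil+1$. With the stated sample size, all errors are then at most $\eta/2$ with probability $1-\varepsilon$. On failure the expected loss is at most $C_\ell+\varepsilon$, so we may assume success.

*2) Termination.* If $u$ is appended, some $\chi$ satisfies
$$\mathbb E[\chi(A,y)Q(\langle u,x\rangle)]\ge\eta/(4B).$$
Let $p_y$ and $p_y'$ be the label probabilities given the old and new cells. The variable $Q(\langle u,x\rangle)$ is centered and independent of $A$. Hence
$$\frac\eta{4B}\le\sum_y\mathbb E[\chi(A,y)Q(\langle u,x\rangle)(p'_y-p_y)]\le\Big(|\mathcal Y|\sum_y\mathbb E(p_y'-p_y)^2\Big)^{1/2}.$$
So $\sum_y\mathbb Ep_y^2\in[0,1]$ grows by at least $\eta^2/(16B^2|\mathcal Y|)$. The algorithm stops within the cap, and then $\sup_{\mathcal K}D\le2\eta$.

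*3) The final cells.* Fix a comparator $T=\langle\theta,x\rangle+\mu$. Put $s=\|\Pi\theta\|$ and $t_A=\mu+\sum_i\langle\theta,u_i\rangle A_i$.

If $s\le\sqrt\eta$, set $T'=t_A$. Then $H(\pi_A)\le\mathbb E[\ell_y(T')\mid A]$.

Otherwise set $T'=t_A+sZ$, where $Z=\langle\Pi\theta,x\rangle/s$ is standard normal and independent of $A$. Let $m_{A,y'}=\mathbb E[Z\mathbf 1\{y=y'\}\mid A]$ and $q_A=2|\mathcal Y|\max_y|m_{A,y}|$. The stopping condition gives $\mathbb Eq_A\le4|\mathcal Y|\sqrt\eta$, and always $q_A\le2|\mathcal Y|$. When $q_A>0$, mix the conditional law of $(y,Z)$, in proportions $1:q_A$, with the law in which $Z$ is standard normal and
$$\mathbb P(y\mid Z)=\frac1{|\mathcal Y|}-\frac{m_{A,y}\operatorname{sgn}Z}{q_A\,\mathbb E|Z|}.$$
These numbers are nonnegative, and they sum to one because $\sum_ym_{A,y}=0$. Under the mixture, $(y,T')$ is a Gaussian balanced pair. Since losses are nonnegative, (2) yields
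$$H(\pi_A)\le\lambda\mathbb E[\ell_y(T')\mid A]+b+Cq_A(1+t_A^2+s^2).$$
As $\mathbb Et_A^4\le C$, the last term has mean $O(\eta^{1/4})$.

In both cases $\|T'-T\|_{L_2}\le2\sqrt\eta$. It follows that $\mathbb E\max_y|\ell_y(T')-\ell_y(T)|\to0$ as $\eta\to0$, uniformly over comparators. Indeed, any sequence of comparators has a subsequence along which $(\|\theta\|,\mu)$ converges. Then $(T,T')$ converges in law to some $(T_\infty,T_\infty)$ with uniformly integrable squares, and $\ell$ is almost surely continuous at $T_\infty$. Taking $\eta$ small proves (1). ∎

### C. Proof of Theorem III.2

Discard labels of probability zero, and let $t_0=\mathbb ET$ and $s^2=\operatorname{Var}T$.

**Lemma V.2 (Smoothing).** There is a variable $Z$ with $\mathbb E[Z\mid Y]=0$, $\mathbb EZ^2=1$ and $\mathbb E\ell_Y(t_0+sZ)\le\mathbb E\ell_Y(T)+\varepsilon$, with the following properties. The density $f_y$ of $Z$ given $Y=y$, relative to $\mathcal N(0,1)$, is bounded above and away from zero and has two bounded derivatives. If $T$ is Gaussian, so is $Z$.

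*1) The instances.* For a unit vector $v$, let $P_v$ draw $y\sim\pi$ and then draw $x$ with density $f_y(\langle v,x\rangle)$ relative to $\mathcal N(0,I)$. This design has the stated properties. Put $a=W/\sqrt p\le1/2$ and
$$\mathcal K_v=s\cdot\operatorname{conv}(a\mathcal B^p\cup\{v\}),\qquad\theta^\star=sv,\qquad\mu^\star=t_0 .$$
Then $\omega(\mathcal K_v)\le s(W+1)$. Also $\mathcal C\subset[0,2]\cdot(a\mathcal B^p-v)$, so $\omega(\mathcal C)\le2(W+1)$. Lemma V.2 bounds $\mathcal L(\theta^\star,\mu^\star)$.

*2) Three experiments.* Let $\mathcal D$ consist of the training sample and one test pair, and put $N=n+1$. Under $\mathbb P_0$, the vectors $x_i\sim\mathcal N(0,I)$, the labels $y_i\sim\pi$, and $w\sim\mathcal N(0,I/p)$ are all independent. Define
$$\Lambda(w)=\prod_{i\le N}f_{y_i}(\langle w,x_i\rangle),\qquad d\mathbb P_1=\frac{\Lambda(w)}{\mathbb E_0\Lambda(w)}d\mathbb P_0,\qquad d\mathbb P_2=\Lambda(w/\|w\|)\,d\mathbb P_0 .$$
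The real experiment is $\mathbb P_2$: the direction $v=w/\|w\|$ is uniform and the data follow $P_v$. The experiment $\mathbb P_1$ has a simpler posterior.

**Lemma V.3 (Second moments).** Let $N\le cp$ and $\zeta=C\sqrt{N/p}$. In total variation, $\mathbb P_1$ and $\mathbb P_2$ are within $\zeta$, and so are the laws of $\mathcal D$ under $\mathbb P_0$ and $\mathbb P_1$. Moreover, $\bar w=\mathbb E_1[w\mid\mathcal D]$ satisfies $\mathbb E_1\|\bar w\|\le\zeta/\sqrt p$.

**Lemma V.4 (Posterior concentration).** Let $X$ have rows $x_i^T$, and put $S=XX^T/p$. There are constants $\delta_0,C>0$ such that, whenever $\|S^{-1}-I\|\le\delta_0$,
$$\mathbb E_1[e^{\langle u,w-\bar w\rangle}\mid\mathcal D]\le e^{C\|u\|^2/p}\quad\text{for all }u\in\mathbb R^p.$$

Let $\mathcal E$ be the event that $\|S^{-1}-I\|\le\delta_0$ and $\|\bar w\|\le p^{-1/2}$. For small $N/p$, Gaussian singular value bounds and Lemma V.3 give $\mathbb P_1(\mathcal E^c)\le2\zeta+Ce^{-cp}$. On $\mathcal E$, every unit vector $u$, however it depends on the data, satisfies
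$$\mathbb P_1(\langle u,w\rangle>a/2\mid\mathcal D)\le e^{-c_1W^2}.\tag{4}$$

*3) Replacing the oracle.* Run the algorithm with the projection onto the ball $sa\mathcal B^p$. Its queries now depend only on the data and its own randomness. A query inside the ball has the same answer for $\mathcal K_v$. A query outside the ball, in unit direction $u$, has answer $sau$. This is also its projection onto $\mathcal K_v$ whenever $\langle u,v\rangle\le a$.

Under $\mathbb P_2$, we have $\|w\|\ge1/2$ with probability $1-e^{-cp}$. Apply (4) to each of at most $e^{c_1W^2/2}$ queries, and transfer the bound to $\mathbb P_2$. The real run and the ball run coincide except with probability $3\zeta+Ce^{-cp}+e^{-c_1W^2/2}$.

Under $\mathbb P_0$, the ball run's prediction is independent of the test label. So the real prediction and the test label are within
$$\zeta'=5\zeta+Ce^{-cp}+e^{-c_1W^2/2}$$
of an independent pair in total variation. With $M_0=H(\pi)/\min_y\pi_y$, we have
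$$\sum_y\pi_y\min(\ell_y(t),M_0)\ge H(\pi)\quad\text{for all }t.\tag{5}$$
The loss averaged over $v$ is therefore at least $H(\pi)-M_0\zeta'$. Choose the constants so that $M_0\zeta'\le\varepsilon$, and fix a $v$ whose loss is at least the average. ∎

### D. Proof of Theorem III.3

Take a finite balanced pair violating (2), with $t_0=\mathbb ET$ and all $\pi_y>0$. By upper semicontinuity, there are $M\ge1$ and $\varepsilon>0$ with
$$\lambda\,\mathbb E\ell_Y(T+g/M)+b\le H(\pi)-3\varepsilon,$$
where $g$ is an independent standard normal. Set $d=\lceil p^{1/2-\delta/4}\rceil$ and $r=\lceil2p^{1-\delta}/d\rceil$. These parameters satisfy the hypothesis. Put $\xi=C_1M\sqrt{d/k}$, with $C_1$ fixed below. This is polynomially small in $p$.

*1) From bits to Gaussians.* Let $q_1$ be the density of $\mathcal N(\xi,1)$ conditioned to be at most $1/(2\xi)$. For large $p$ we have $q_1\le2\Phi'$, so $q_0=2\Phi'-q_1$ is a density. Replace each bit $j$ by a draw from $q_j$, using rejection sampling. Under the null, the matrix becomes standard Gaussian. Under the alternative, up to total variation $o(1)$, each block becomes $\Gamma=G+\xi e_j\mathbf 1_S^T$. Here $G$ is standard Gaussian, $j$ is the block's planted row, and $S$ is the planted column set.

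*2) Inserting the balanced pair.* For each block, draw labels $y_1,\dots,y_d\sim\pi$. Draw a $d\times d$ matrix $A$ with conditionally independent entries, where $A_{ij}$ has the law of $T-t_0$ given $Y=y_i$. Because the pair is balanced, these bounded entries are centered. Hence $\|A\|\le C_1\sqrt d$ with probability $1-2e^{-d}$. With $\bar A=A/(C_1\sqrt d)$ and a fresh Gaussian matrix $G'$, output the rows of
$$\bar A\Gamma+(I-\bar A\bar A^T)^{1/2}G'$$
with their labels. Given $A$ and the labels, the noise in this matrix is standard Gaussian.

Up to total variation $o(1)$, the null therefore gives inputs independent of the labels. The alternative gives i.i.d. samples
$$x=g'+M(T-t_0)v,\qquad y=Y,\qquad v=\mathbf 1_S/\sqrt k,$$
with $g'\sim\mathcal N(0,I)$. This design has the stated properties. The comparator $(v/M,t_0)$ shows that $\lambda\,\mathrm{OPT}+b\le H(\pi)-3\varepsilon$.

*3) The test.* Train on $n$ samples, and average $\min(\ell,M_0)$ over the remaining ones. Declare the alternative if this average is at most $H(\pi)-\varepsilon$. Under the null this has probability $o(1)$, by (5) and Hoeffding's inequality. Under the alternative, (1) and Markov's inequality give probability at least $\varepsilon/H(\pi)-o(1)$. This contradicts the hypothesis. ∎

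### E. Proof of Theorem III.4

A Label Cover instance is a bipartite graph in which each edge $e=(u,v)$ carries a map $P_e$ from the labels of $u$ to those of $v$. For every $\delta>0$ and suitable constant alphabets, it is NP-hard to distinguish satisfiable instances from those in which at most a $\delta$ fraction of the edges can be satisfied [27].

Take a finite balanced pair violating (2). By continuity, its probabilities and the values of $T$ may be taken rational. Let $t_0=\mathbb ET$ and $B>|t_0|$. Let $\mathcal K$ consist of all families of probability vectors, one per vertex, such that $P_e$ pushes $\theta_u$ forward to $\theta_v$ on every edge. If $\mathcal K$ is empty, the instance is unsatisfiable.

To generate a data point, choose a uniform edge $(u,v)$ and $y\sim\pi$. Fill the coordinates of $v$ with independent copies of $T-t_0$ given $Y=y$, and set all other coordinates to zero. This distribution has polynomial support.

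A satisfying labeling, with $\mu=t_0$, has loss $\mathbb E\ell_Y(T)$. In the other case, fix $\theta\in\mathcal K$. Sampling labels independently from $\theta$ satisfies the edge $(u,v)$ with probability $\|\theta_v\|^2$. Thus
$$\mathbb E\langle\theta,x\rangle^2=\operatorname{Var}(T)\,\mathbb E\|\theta_v\|^2\le\operatorname{Var}(T)\,\delta.$$
All scores lie in a fixed compact interval. By uniform continuity, every feasible point has loss at least $H(\pi)-o(1)$ as $\delta\to0$. For small $\delta$ and $\varepsilon$, the stated guarantee distinguishes the two cases. ∎

### F. Proof of Theorem IV.1

*(a)* Let $T$ be finitely valued with mean $t$. Write $T-t=A(\phi(T)-\phi(t))$ with $A\in[1/\beta,1/\alpha]$. Then $(y-\phi(t))\mathbb EA=\mathbb E[A(y-\phi(T))]$, so
$$\ell_y(t)\le\frac{\mathbb EA^2}{(\mathbb EA)^2}\,\mathbb E\ell_y(T).$$
Since $(A-1/\beta)(1/\alpha-A)\ge0$, the classical Kantorovich argument gives
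$$\mathbb EA^2\le\Big(\frac1\alpha+\frac1\beta\Big)\mathbb EA-\frac1{\alpha\beta}\le\frac{(\alpha+\beta)^2}{4\alpha\beta}(\mathbb EA)^2.$$
This proves the upper bound.

For the leaky ReLU, take $y=1$, $t=0$ and $e=(\beta-\alpha)/(\alpha+\beta)$. Let $T=-e/\alpha$ with probability $\alpha/(\alpha+\beta)$, and $T=e/\beta$ otherwise. Then $\mathbb ET=0$ and $\mathbb E\ell_1(T)=4\alpha\beta/(\alpha+\beta)^2$, while $\ell_1(0)=1$.

Finally, $R_\phi=1$ means that $\phi^2-2y\phi$ is convex for all $y$. Letting $y\to\pm\infty$ shows that $\phi$ is both concave and convex. The converse is immediate.

*(b)* The function $\psi_y$ is $m$-strongly convex and $L$-smooth, with $m=2\gamma\alpha^2$ and $L=2\beta^2/\gamma$. Also $0\le\psi_y\le\ell_y$, so $\psi_y'(\phi^{-1}(y))=0$. Apply Cauchy–Schwarz to
$$\sqrt{\ell_y(t)}\le\sqrt{R_\phi\bar\ell_y(s)}+\beta|t-s|$$
and minimize over $s$. This gives
$$\psi_y\le\ell_y\le\frac{R_\phi+\gamma}{1-\gamma}\,\psi_y .\tag{6}$$

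By isotropy, $F(\vartheta)=\mathbb E\psi_y(\langle\vartheta,\tilde x\rangle)$ is $m$-strongly convex and $L$-smooth. Put $h_\tau=\vartheta_\tau-\vartheta^\star$. Let $e=(e_\theta,e_\mu)$ be the error of the batch gradient, and set $\nu=\sup_{u\in\mathcal C}|\langle u,e_\theta\rangle|+|e_\mu|$. Smoothness and strong convexity give
$$F(\vartheta_{\tau+1})-F(\vartheta^\star)\le\langle\nabla F(\vartheta_\tau),h_{\tau+1}\rangle+\tfrac L2\|h_{\tau+1}-h_\tau\|^2-\tfrac m2\|h_\tau\|^2 .$$
The projection gives $\langle\nabla F(\vartheta_\tau)+e,h_{\tau+1}\rangle\le L\langle h_\tau-h_{\tau+1},h_{\tau+1}\rangle$. Combining the two,
$$F(\vartheta_{\tau+1})-F(\vartheta^\star)\le\tfrac{L-m}2\|h_\tau\|^2-\tfrac L2\|h_{\tau+1}\|^2+\nu\|h_{\tau+1}\| .$$

Given $\vartheta_\tau$, the multipliers $\xi_i=\psi'_{y_i}(\langle\vartheta_\tau,\tilde x_i\rangle)$ have subexponential norm at most $CL(\|h_\tau\|+\sigma/\alpha)$. Symmetrization, contraction conditional on the batch, and Cauchy–Schwarz yield
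$$\|\nu\|_{L_2}\le C\big\|\max_i|\xi_i|\big\|_{L_4}\frac{1+r_n(\mathcal C)}{\sqrt n}\le CL\delta_n(\|h_\tau\|+\sigma/\alpha).$$
Now use $\nu\|h\|\le\frac m4\|h\|^2+\nu^2/m$ and $\delta_n\le cm/L$. With $d_\tau=\mathbb E\|h_\tau\|^2$, we obtain
$$\mathbb EF(\vartheta_{\tau+1})-F(\vartheta^\star)\le\Big(\frac L2-\frac m4\Big)(qd_\tau-d_{\tau+1})+\frac{C\kappa^4}{\gamma^3}\sigma^2\delta_n^2 .$$
Multiply by $q^{-\tau-1}$ and sum. The distance terms telescope. Convexity of $F$ and (6) finish the proof.

*(c)* Choose $y_1$, $t$ and a finitely valued $T_1$ of mean $t$ with $\ell_{y_1}(t)>\lambda\mathbb E\ell_{y_1}(T_1)$. Let $(Y,T)=(y_1,T_1)$ with probability $\eta$, and $(Y,T)=(\phi(t),t)$ otherwise. This pair is balanced, and
$$H(\pi)=\operatorname{Var}Y=\eta(1-\eta)\ell_{y_1}(t),\qquad\mathbb E\ell_Y(T)=\eta\,\mathbb E\ell_{y_1}(T_1).$$
For small $\eta$ it violates (2) with $b=0$. ∎

### G. Proof of Theorem IV.2

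Let $T=Z$ be standard normal. Set $Y=\operatorname{sgn}Z$ for $|Z|\le\sqrt{2\ln2}$, and $Y=-\operatorname{sgn}Z$ otherwise. Then $\mathbb EYZ=2\Phi'(0)-4\Phi'(\sqrt{2\ln2})=0$. This pair is balanced, with error $\rho_\star$ and $H(\pi)=1/2$. This proves necessity and the last claim.

For sufficiency, let $I=\Phi'\circ\Phi^{-1}$. Every event of probability $u$ satisfies $|\mathbb E[Z;\text{event}]|\le I(u)$.

**Lemma V.5.** For $\sigma\ge1$, the ratio $I(\sigma u)/I(u)$ is nonincreasing on $(0,1/(2\sigma)]$. For $0\le e\le\rho_\star$,
$$I\big(\tfrac{\rho_\star+e}2\big)+I\big(\tfrac{\rho_\star-e}2\big)\le I\big(\tfrac12-e\big).$$

Take a Gaussian balanced pair. Constant $T$ satisfies (2) trivially, so assume that $T$ is nonconstant, and standardize it to $Z$. Put
$$A=\mathbb P(T>0),\quad a=\mathbb P(Y=1,T\le0),\quad d=\mathbb P(Y=-1,T>0).$$
The error is $\rho=a+d$, and $\pi_1=A+a-d$. The identity $\mathbb E[Z;Y=1]=0$ implies $I(A)\le I(a)+I(d)$. In particular $\rho>0$.

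Suppose that $H(\pi)=\min(\pi_1,1-\pi_1)>\rho/(2\rho_\star)$. Then $\sigma=\rho_\star/\rho>1$. With $e=|a-d|$ and $A'=\rho/(2\rho_\star)-e$, we have
$$\max(a,d)\le\rho\le A'<\min(A,1-A).$$
So $I(A')<I(a)+I(d)$. The first part of Lemma V.5 then gives
$$I(\tfrac12-\sigma e)=I(\sigma A')<I(\sigma a)+I(\sigma d).$$
Since $\sigma a+\sigma d=\rho_\star$, this contradicts the second part. ∎

## VI. Conclusion

In the regime $n\ll p$, balanced pairs determine the attainable guarantees for nonconvex losses. For general designs, minimizing the convex envelope and rounding is optimal. For strongly increasing links, the theory of [1] extends at the exact price $R_\phi$.

Several limits of the results should be kept in mind. The constant in Theorem III.1(b) grows very quickly as $\varepsilon\to0$. The subgaussian norm of the hard non-Gaussian designs grows as the threshold is approached. The Gaussian lower bound is proved for projection algorithms, and we do not have a reduction giving it for an explicit sparsity constraint. The optimal improper factor for unrestricted designs with polynomially many samples also remains open.

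## VII. Appendix

### A. Proof of Lemma V.1

As an infimum of affine functions, $H$ is concave and upper semicontinuous. A finite concave function on a simplex is also lower semicontinuous [28, Theorem 10.2]. The sets
$$\Big\{\pi:\sum_y\pi_y\ell_y(a)<H(\pi)+\varepsilon/2\Big\},\qquad a\in\mathbb R,$$
therefore form an open cover of the simplex. A finite subcover gives a finite set of predictions. Minimize empirical loss over all assignments of these predictions to the cells. This is a finite class with bounded loss, so Hoeffding's inequality applies. ∎

### B. Proof of Lemma V.2

Let $Z_0=(T-t_0)/s$, and let $g$ be an independent standard normal. Independently, set $Z=g$ with probability $\eta$, and $Z=\sqrt{1-\eta^2}Z_0+\eta g$ otherwise. This preserves the conditional means, the variance and Gaussianity, and it gives $f_y\ge\eta$.

For finite $Z_0$, the function $f_y-\eta$ is a finite sum of Gaussian bumps. For Gaussian $Z_0$, it is an Ornstein–Uhlenbeck average of a function bounded by $1/\pi_y$. In both cases it is bounded with two bounded derivatives. The loss bound holds for small $\eta$ by upper semicontinuity, quadratic growth and the reverse Fatou lemma. ∎

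### C. Proof of Lemma V.3

Let $a_{y,j}(r)$ be the orthonormal Hermite coefficients of $t\mapsto f_y(rt)$. Then $\sum_ja_{y,j}(r)^2\le C$. The functions $a_{y,0}$ and $a_{y,1}$ have two bounded derivatives, with $a_{y,0}(1)=1$ and $a_{y,1}(1)=\mathbb E[Z\mid Y=y]=0$. For $\bar a=\sum_y\pi_ya_{y,0}$, integration by parts gives $\bar a'(1)=\mathbb EZ^2-1=0$. Hence $|\bar a(r)-1|\le C(r-1)^2$.

Let $w,w'$ be independent $\mathcal N(0,I/p)$ vectors with cosine $\varrho$, and put
$$\Delta=\min\big\{1,\ \big|\|w\|-1\big|+\big|\|w'\|-1\big|+|\varrho|\big\}.$$
The variable $\sqrt p\,\Delta$ has bounded subgaussian norm. The one-sample kernel is
$$k(w,w')=\mathbb E_0\big[f_y(\langle w,x\rangle)f_y(\langle w',x\rangle)\mid w,w'\big]=\sum_{y,j}\pi_ya_{y,j}(\|w\|)a_{y,j}(\|w'\|)\varrho^j .$$
The $j=0$ term is $1+O(\Delta^2)$, and the $j=2$ term is $O(\Delta^2)$. All remaining terms, including $j=1$, total $O(\Delta^3)$ in absolute value. Thus
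$$0\le k\le e^{C\Delta^2},\qquad|k(w,w')-k(w,-w')|\le C\Delta^3.$$

Write $\mathbb E_w$ for the average over the prior, and $\mathcal Z=\mathbb E_0\Lambda(w)$. For $N\le cp$,
$$\mathcal Z^2\le\mathbb E_0(\mathbb E_w\Lambda)^2=\mathbb Ek^N\le1+CN/p .$$
Bernoulli's inequality gives $\mathcal Z=\mathbb E\bar a(\|w\|)^N\ge1-CN/p$. So the $\chi^2$ divergence between the data laws under $\mathbb P_1$ and $\mathbb P_0$ is at most $CN/p$.

For the posterior mean, use the symmetry $w'\mapsto-w'$:
$$\mathbb E_0\|\mathbb E_w[w\Lambda]\|^2=\tfrac12\mathbb E\big[\langle w,w'\rangle\big(k(w,w')^N-k(w,-w')^N\big)\big]\le CN\,\mathbb E\big[|\langle w,w'\rangle|\Delta^3e^{CN\Delta^2}\big].$$
The right side is at most $CN/p^2$. Since $\mathbb E_1\|\bar w\|=\mathbb E_0\|\mathbb E_w[w\Lambda]\|/\mathcal Z$, the bound on $\bar w$ follows.

Finally, $\sqrt{f_y}$ is Lipschitz. For independent $y\sim\pi$ and standard normal $g$,
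$$\mathbb E\sqrt{f_y(rg)f_y(g)}=\frac{1+\bar a(r)}2-\frac12\mathbb E\Big(\sqrt{f_y(rg)}-\sqrt{f_y(g)}\Big)^2\ge1-C(r-1)^2 .$$
The Hellinger affinity of $\mathbb P_1$ and $\mathbb P_2$ is therefore at least $(1-CN/p)/\sqrt{\mathcal Z}\ge1-C'N/p$. This bounds their total variation distance. ∎

### D. Proof of Lemma V.4

We use the decomposition of [22]. Write $w=X^T(XX^T)^{-1}z+w_\perp$, where $z=Xw$. Under the posterior, $w_\perp$ is independent of $z$ and is centered Gaussian with covariance at most $I/p$. With $J=(1+\delta_0)I-S^{-1}$, the density of $z$ is proportional to
$$e^{z^TJz/2}\prod_if_{y_i}(z_i)e^{-(1+\delta_0)z_i^2/2},\qquad0\preceq J\preceq2\delta_0I.$$
Define
$$\Psi(h)=\sum_i\log\int f_{y_i}(t)e^{h_it-(1+\delta_0)t^2/2}\,dt .$$
Each one-dimensional tilted law has density at most $C_0=\sup f/\inf f$ relative to a Gaussian of variance at most one. Hence $0\preceq\nabla^2\Psi\preceq C_0I$. Take $\delta_0=1/(4C_0)$.

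Since $e^{z^TJz/2}$ is the Gaussian average of $e^{\langle J^{1/2}\xi,z\rangle}$ over $\xi$, the log-Laplace transform of $z$ equals, up to a constant,
$$u\mapsto\log\int e^{\Psi(u+J^{1/2}\xi)-\|\xi\|^2/2}\,d\xi .$$
Its Hessian is $\mathbb E\nabla^2\Psi+\operatorname{Cov}(\nabla\Psi)$, computed under the normalized integrand. That law of $\xi$ is $\frac12$-strongly log-concave. The Brascamp–Lieb inequality [29] gives $\operatorname{Var}F\le2\mathbb E\|\nabla F\|^2$ for such a law, so
$$\operatorname{Cov}(\nabla\Psi)\preceq2C_0^2\|J\|I\preceq C_0I.$$
The Hessian is thus at most $2C_0I$ for every $u$. Hence $z-\mathbb Ez$ is subgaussian with variance proxy $2C_0$. Since $\|X^T(XX^T)^{-1}\|^2\le2/p$, the lemma follows. ∎

### E. Proof of Lemma V.5

At $u=\Phi(-z)$ we have $I'(u)=z$ and $I''(u)=-1/I(u)$. For $z>0$,
$$\frac{uI'(u)}{I(u)}=\int_0^\infty e^{-s-s^2/(2z^2)}\,ds .$$
This increases in $z$, and so decreases in $u$. The first claim follows by differentiating $\log(I(\sigma u)/I(u))$.

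Let $F(e)$ and $G(e)$ be the left and right sides of the second claim. Then $F(0)=G(0)=\Phi'(0)$ and $F'(0)=0$. The inequality $\frac14(1/a+1/b)\ge1/(a+b)$ gives $F''\le-1/F$, so $F'<0$ on $(0,\rho_\star)$. Multiplying by $F'$ and integrating gives
$$F'^2\ge2\log(F(0)/F),\qquad\text{while}\qquad G'^2=2\log(G(0)/G).$$
The function $G$ decreases on $[0,1/2]$. Therefore $G^{-1}\circ F$ vanishes at zero and has derivative at least one. It follows that $F\le G$. ∎
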